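\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
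\DeclareMathOperator{\Var}{Var}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{Optimal Designs for Exact Recovery in Shuffled Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In shuffled linear regression one observes $y=\Pi_*X\beta_*+w$, where $X$ is a known $n\times d$ design, $w$ is Gaussian noise of variance $\sigma^2$, and both the permutation $\Pi_*$ and the coefficient $\beta_*$ are unknown. For a Gaussian design, the signal-to-noise ratio $\SNR=\norm{\beta_*}^2/\sigma^2$ needed to recover $\Pi_*$ exactly is known to be $n^{4+o(1)}$ whenever $d=o(n)$. We ask how far this can be lowered by choosing the design, with no loss of efficiency for estimating $\beta_*$. For $2\le d\le n/1000$, we show that under the best design with $X^\top X=nI_d$, exact recovery is possible if and only if $\SNR\gg n^2d\log n+nd^3$. If every row must have norm $O(\sqrt d)$, the threshold becomes $n^2d^2\log(n/d)$. In these two cases and all those in between, we determine the optimal probability of error at every $\SNR$ up to absolute constants. It is attained by an explicit design that can be decoded in $O(n^2\log n)$ time. The lower bound rests on a new inequality for the gaps between the coordinates of an arbitrarily correlated Gaussian vector.
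\end{abstract}

\section{Introduction}

Shuffled linear regression is the model
\begin{equation}\label{eq:model}
y=\Pi_*X\beta_*+w,\qquad w\sim\calN(0,\sigma^2I_n).
\end{equation}
The statistician sees the responses $y$ and the design $X\in\R^{n\times d}$, with rows $x_1,\dots,x_n$. The permutation matrix $\Pi_*$ and the coefficient $\beta_*\in\R^d$ are hidden. The difficulty of finding $\Pi_*$ is measured by
\[
\SNR\triangleq\frac{\norm{\beta_*}^2}{\sigma^2}.
\]

When $X$ has iid $\calN(0,1)$ entries, Pananjady, Wainwright and Courtade \cite{PWC18} proved that the $\SNR$ required for exact recovery ($\hat\Pi=\Pi_*$ with probability $1-o(1)$) is polynomial in $n$. Lufkin, Wu and Xu \cite{LWX24} found the exponent. For every $d=o(n)$, the threshold is $n^4$ for exact recovery, and $n^2$ for recovering a $1-o(1)$ fraction of the labels.

The exponent $4$ comes from the birthday paradox: among the $n$ independent entries of $X\beta_*$, the closest two are only about $\norm{\beta_*}/n^2$ apart. If the measurements can be planned, as in a sensor network whose readings arrive without headers, there is no reason to make these entries independent. So we ask whether $n^4$ is the cost of the shuffle or only of the Gaussian design. \emph{How small an $\SNR$ permits exact recovery under the best design?} For $d=1$, equally spaced covariates need only $\SNR\asymp n^2\log n$. For $d\ge2$, the rows have to stay well spaced after projection onto a direction that the designer does not know.

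The design should also remain good for regression. Among matrices with $\norm{X}_F^2\le nd$, the mean power of the Gaussian design, the risk $\sigma^2\Tr[(X^\top X)^{-1}]$ of least squares with correct labels is smallest exactly when $X^\top X=nI_d$. We may further limit the share of any one measurement, and so we consider
\[
\calD_h\triangleq\Big\{X\in\R^{n\times d}:\ X^\top X=nI_d,\ \ \max_i\norm{x_i}^2\le hn\Big\}.
\]
These are the orthogonal designs whose leverages $\norm{x_i}^2/n$ are at most $h$. The leverages lie in $[0,1]$ and average to $d/n$. Thus $h=1$ is no restriction, while $h\asymp d/n$ means that all rows have norm $O(\sqrt d)$. For a class $\calD$ of designs, the optimal probability of error is
\begin{equation}\label{eq:risk}
P^*(\calD)\triangleq\inf_{P_X}\ \inf_{\hat\Pi}\ \sup_{\Pi_*,\ \norm{\beta_*}^2=\sigma^2\SNR}\ \Prob\big[\hat\Pi(X,y)\ne\Pi_*\big],
\end{equation}
where $X$ is drawn, independently of $w$, from a distribution $P_X$ on $\calD$.\footnote{As in \cite{PWC18,LWX24}, $\beta_*$ is arbitrary but does not depend on the realization of $X$. Otherwise one could take $\beta_*\perp x_1-x_2$, and exact recovery would fail at every $\SNR$. Our proofs give the same results for a deterministic design and a $\beta_*$ of uniformly random direction.}

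Our main contribution is to determine $P^*(\calD_h)$ up to constant factors. The threshold for exact recovery turns out to be
\begin{equation}\label{eq:T}
T_h\triangleq n^2d\log n+\frac{nd^3}{h}\log\frac eh .
\end{equation}
It is $o(n^4)$ whenever $d=o(n)$, so the Gaussian design is suboptimal in the whole sublinear regime. Unlike the Gaussian threshold, it grows polynomially with the dimension.

\section{Ruler designs and decoding by sorting}\label{sec:design}

Rows $i$ and $j$ can be confused when $|\ip{x_i-x_j}{\beta_*}|\lesssim\sigma$. A generic design has $\binom n2$ different events of this kind, but pairs with the same difference $x_i-x_j$ share one event. We therefore build a design with only $O(nd)$ distinct differences. Most of its rows form an arithmetic progression, the \emph{ruler}. Each of the other $d-1$ dimensions is measured by a short progression with the same step, together with five rows that identify it.

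Assume $d\ge2$ and $1000d/n\le h\le1$. Put
\[
L\triangleq\lceil1/h\rceil,\qquad N\triangleq2L+6,\qquad n_0\triangleq n-(d-1)N .
\]
Then $2/h\le N\le10/h$, so $dN\le n/100$ and $n_0\ge0.99n$. Let $\Gamma=\{-5,-4,-1,4,6\}$. Its elements sum to zero, and its ten positive differences are distinct and at most $11$. Define
\[
A_0\triangleq\{1,\dots,n_0\},\qquad S_k\triangleq(n+k)\Gamma,\qquad A_k\triangleq\{-L,\dots,L\}\cup S_k\quad(1\le k\le d-1).
\]
We call $S_k$ the \emph{signature} of group $k$. Index the $n$ rows by the pairs $(k,t)$ with $t\in A_k$, and let $e_0,\dots,e_{d-1}$ be the standard basis of $\R^d$. Let $U\in\R^{n\times d}$ have rows
\begin{equation}\label{eq:design}
u_{k,t}\triangleq\frac t\Lambda\,e_0+\frac{\ind\{k\ge1\}}{\sqrt N}\,e_k,\qquad\text{where }\Lambda^2\triangleq\sum_k\sum_{t\in A_k}t^2 .
\end{equation}
The columns of $U$ are orthonormal, because each $A_k$ with $k\ge1$ has $N$ elements and sum zero. Every label satisfies $|t|\le7n$, and $0.32n^3\le\Lambda^2\le2n^3$. Hence $\norm{u_{k,t}}^2\le160/n+1/N\le h$. The \emph{ruler design} is
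\[
X\triangleq\sqrt n\,UV\in\calD_h,
\]
where $V$ is a uniformly random $d\times d$ orthogonal matrix.

The mean response of row $(k,t)$ has the form $o_k+st$, with an unknown step $s$, unknown offsets $o_1,\dots,o_{d-1}$, and $o_0=0$. The decoder estimates these from the multiset $\calY$ of responses.
\begin{enumerate}
\item Call $a\ne0$ \emph{admissible} if $\dist(at,\calY)\le|a|/100$ for all $t\in A_0$. Let $\tilde s$ be the smallest admissible number among $y_1/n_0,\dots,y_n/n_0$. If there is none, output any permutation.
\item Let $\hat s$ be a median of the $n$ ratios $y_i/\mathrm{round}(y_i/\tilde s)$, where a ratio with denominator zero is set to zero.
\item Set $\hat o_0=0$. For $k\ge1$, let $\hat o_k$ minimize $\max_{b\in S_k}\dist(o+\hat sb,\calY)$ over the $n$ candidates $o=y_i-\hat s\min S_k$.
\item Output the permutation $\hat\Pi$ that matches the sorted fitted values $\hat o_k+\hat st$ to the sorted responses.
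\end{enumerate}
Once $\calY$ is sorted, each distance takes one binary search, so the total cost is $O(n^2\log n)$ operations. The decoder uses neither $\sigma$ nor $V$.

\section{Main results}\label{sec:results}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line. Our main theorem says that the construction above cannot be improved by more than a constant factor.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $1000d/n\le h\le1$, and let $T_h$ be as in \eqref{eq:T}.
\begin{enumerate}
\item[(a)] Upper bound: For all $\Pi_*$ and $\beta_*\neq 0$, the design and decoder of Section~\ref{sec:design} satisfy
\[
\Prob[\hat\Pi\ne\Pi_*]\le C\sqrt{T_h/\SNR}.
\]
\item[(b)] Lower bound: We have
\[
P^*(\calD_h)\ge c\min\big\{1,\sqrt{T_h/\SNR}\big\}.
\]
Moreover, $P^*(\calD_h)\to1$ if $n\to\infty$ and $\SNR/T_h\to0$.
\end{enumerate}
In particular, $P^*(\calD_h)\to0$ if and only if $\SNR/T_h\to\infty$.
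\end{theorem}

The two extreme values of $h$ compare with the Gaussian design as follows. For the middle row we use $\log n\le d\log(en/d)$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
Design & Threshold & Exponent when $d=n^\alpha$\\
\hline
Gaussian \cite{LWX24} & $n^{4+o(1)}$ & $4$\\
Best orthogonal, $h\asymp d/n$ & $n^2d^2\log(n/d)$ & $2+2\alpha$\\
Best orthogonal, $h=1$ & $n^2d\log n+nd^3$ & $\max\{2+\alpha,\,1+3\alpha\}$\\
\hline
\end{tabular}
\end{center}
In both new rows the exponent moves continuously between the two exponents, $2$ and $4$, of \cite{LWX24}. For $h=1$ there is an elbow at $d\asymp\sqrt{n\log n}$. Below it, the bound is governed by swaps of neighbors on the ruler. Above it, the bound is governed by the other groups landing on the ruler.

The proof of the lower bound reveals $\beta_*$ to the decoder. The dependence on $d$ is therefore due entirely to the \emph{designer's} ignorance of $\beta_*$. On the event $\hat\Pi=\Pi_*$, the estimator $X^\top\hat\Pi^\top y/n$ coincides with least squares on correctly labeled data from an optimal design.

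For rows of norm $O(\sqrt d)$, exact orthogonality plays no role. Let
\[
\calB_\kappa\triangleq\Big\{X\in\R^{n\times d}:\ X^\top X\succeq nI_d,\ \ \max_i\norm{x_i}^2\le\kappa d\Big\}.
\]
Up to a constant rescaling, this covers all designs with bounded entries and smallest singular value $\Omega(\sqrt n)$.

\begin{theorem}\label{thm:bounded}
Fix $\kappa\ge1$, and let $n\ge8$ and $2\le d\le n/\kappa$. There is $c_\kappa>0$, depending only on $\kappa$, such that
\[
P^*(\calB_\kappa)\ge c_\kappa\min\bigg\{1,\sqrt{\frac{n^2d^2\log(en/d)}{\SNR}}\bigg\}.
\]
\end{theorem}

For $\kappa\ge1000$ this is tight by Theorem~\ref{thm:main}(a), since $\calD_{\kappa d/n}\subset\calB_\kappa$.

Both lower bounds come from showing that no pattern of correlations keeps the coordinates of a Gaussian vector far apart. The simplest form of this fact makes no reference to regression.

\begin{theorem}\label{thm:gap}
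Let $\xi$ be a centered Gaussian vector in $\R^n$, $n\ge2$, with covariance $\preceq I_n$. For all $\delta>0$,
\[
\Prob\Big[\min_{i\ne j}|\xi_i-\xi_j|>\delta\Big]\le\exp\bigg(-\frac{\delta}{16}\sum_{i<j}\E|\xi_i-\xi_j|-\frac{\delta^2n^3}{400}\bigg).
\]
\end{theorem}

The first term gives the correct scale $n^{-2}$ for iid standard coordinates. The second gives the correct scale $n^{-3/2}$ for a standard Gaussian multiple of a unit-norm arithmetic progression.

\section{Further related work}\label{sec:related}

The closest work is \cite{PWC18,LWX24}. The necessity of $\SNR\gg n^4$ for the Gaussian design comes from the theory of geometric planted matching \cite{KNW22,WWXY22}, where the points are independent. For that design, \cite{GWX26} studies detection and the estimation of $\beta_*$, which are possible at much smaller $\SNR$, and \cite{ZSL19} shows that several responses per row reduce the $\SNR$ needed for $\Pi_*$. The stability of the ordering of a Gaussian vector under noise is studied in \cite{JDCP20}. We know of no earlier result that optimizes the recovery threshold over the design.

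Without noise, $2d$ generic measurements identify every $\beta_*$ \cite{UHV18}, and lattice reduction recovers a fixed $\beta_*$ efficiently \cite{HSS17}. Efficient recovery for the noisy Gaussian design with growing $d$ is listed as open in \cite{LWX24}. Our decoder relies on the structure of the design and does not address that question.

The geometry behind Theorem~\ref{thm:main} is related to the problem of counting directions. Ungar \cite{Ung82} showed that $n$ noncollinear points in the plane determine at least $n-1$ directions. Alon and Pinchasi \cite{AP25} showed that $n$ points not contained in a hyperplane of $\R^d$ determine at least $nd/48$. The example recorded there, a line together with $d-1$ further points, is the model for our design. Such counts do not give our lower bound, since many distinct but nearly parallel differences may create essentially one error event. A connection between additive structure and smallest gaps also appears in \cite{Rud17}, for sequences modulo one. The set $\Gamma$ is a translate of a classical Golomb ruler, and the use of signatures with small overlap under all shifts is borrowed from optical orthogonal codes \cite{CSW89}.

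Three known tools enter the lower bound. Projection onto the permutahedron is the soft rank of Blondel, Teboul, Berthet and Djolonga \cite{BTBD20}, who describe its block structure and Jacobian. Nonlinear changes of variables for Gaussian measures are classical; see \cite{Ram74}. Lemma~\ref{lem:narrow} uses the rotation argument of Maurey and Pisier \cite{Pis86}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $\theta$ be uniform on the sphere of radius $\sqrt d$ in $\R^d$, and let $z\sim\calN(0,I_n)$ be independent of $\theta$. In both halves of the proof, multiplying $y$ by $\sqrt{d/n}/\norm{\beta_*}$ brings the model to the form
\begin{equation}\label{eq:normalized}
y=\Pi_*(U\theta+\tau z),\qquad\tau\triangleq\sqrt{\frac{d}{n\,\SNR}} .
\end{equation}
For the upper bound, $U$ is given by \eqref{eq:design} and $\theta=\sqrt d\,V\beta_*/\norm{\beta_*}$; the output of the decoder is unchanged by the scaling. For the lower bound, $U=X/\sqrt n$ is fixed and $\beta_*$ has a uniformly random direction. Set
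\[
\varepsilon_1\triangleq\tau n^{3/2}\sqrt{\log n},\qquad\varepsilon_2\triangleq\tau nd\sqrt{\frac{\log(e/h)}h},\qquad\text{so that}\quad\varepsilon_1^2+\varepsilon_2^2=\frac{T_h}{\SNR}.
\]

The argument differs from that of \cite{LWX24} in two ways. First, the union bound in Section~\ref{sec:upper} runs over differences of rows instead of over permutations. A single small difference makes many transpositions plausible at once, and counting them separately would erase the gain from the design.

Second, the lower bound in Section~\ref{sec:lower} must hold for all designs, including those built to make the collisions between pairs highly dependent. We make no attempt to control this dependence. Instead, we construct an injective map of Gaussian space that moves points toward the origin, and is locally a translation wherever the responses are well separated. The map increases the Gaussian density, so it has to compress volume, and it can do so only where there are small gaps. Its Jacobian also bounds the \emph{number} of small gaps from below, which gives the logarithmic factors in \eqref{eq:T}.

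The lemmas of this section are proved in Appendix~\ref{app}.

\subsection{Proof of the upper bound}\label{sec:upper}

Write $\theta=(\theta_0,\dots,\theta_{d-1})$. The response of row $(k,t)$ is
\[
y_{k,t}=o_k+st+\tau z_{k,t},\qquad s=\frac{\theta_0}\Lambda,\qquad o_0=0,\qquad o_k=\frac{\theta_k}{\sqrt N}\quad(k\ge1).
\]
The first lemma collects the two combinatorial properties of the design.

\begin{lemma}\label{lem:comb}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] $\sum_{l\ne k}|A_l-A_k|\le7n$.
\item[(b)] If $l\ge0$, $v\in\mathbb Z$ and $(l,v)\ne(k,0)$, then $|(S_k+v)\cap A_l|\le2$.
\end{enumerate}
\end{lemma}

The second shows that Steps 1 and 2 find the step of the ruler. Let $\Delta\triangleq700\tau\norm z_1/n$.

\begin{lemma}\label{lem:ruler}
On the event $\calE_1\triangleq\{\tau\norm z_\infty<10^{-6}|s|\}$, Step 1 finds an admissible number, and $7n|\hat s-s|\le\Delta$.
\end{lemma}

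Next we exclude coincidences between groups. Let
\[
\calT\triangleq\{(k,l,v):\ k\ge1,\ l\ge 0,\ l\ne k,\ v\in A_l-A_k\},\qquad D_{k,l}(v)\triangleq o_l-o_k+sv .
\]
We measure the noise locally, by $\eta_0\triangleq\Delta$ and
\begin{align*}
\eta_k&\triangleq\Delta+\tau\max_{t\in A_k}|z_{k,t}|&&(k\ge1),\\
Z_{k,l,v}&\triangleq\tau\max\{|z_{k,t}|+|z_{l,t+v}|:\ t\in A_k,\ t+v\in A_l\}&&((k,l,v)\in\calT).
\end{align*}
Let $\calE_2$ be the event that
\[
|D_{k,l}(v)|>5\eta_k+5\eta_l+Z_{k,l,v}\qquad\text{for all }(k,l,v)\in\calT .
\]
Let $\calE_3$ be the event that there are no $k\ge1$, $b_1,b_2,b_3\in S_k$ and $(l_1,l_2,v_2),(l_1,l_3,v_3)\in\calT$ with $l_2\ne l_3$ for which
\begin{equation}\label{eq:triple}
|D_{l_1,l_j}(v_j-b_j+b_1)|\le6\eta_k+Z_{l_1,l_j,v_j}\qquad\text{for both }j=2,3 .
\end{equation}

\begin{lemma}\label{lem:events}
$\Prob[\calE_1^c]\le C\varepsilon_1$, $\ \Prob[\calE_2^c]\le C\varepsilon_2$, and $\Prob[\calE_3^c]\le C\varepsilon_2^2$.
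\end{lemma}

We now show that the decoder succeeds on $\calE_1\cap\calE_2\cap\calE_3$. By Lemma~\ref{lem:ruler}, $|\hat st-st|\le\Delta$ for every label $t$. Also $\eta_k\le701\tau\norm z_\infty\le10^{-3}|s|$ for every $k$. We claim that
\begin{equation}\label{eq:offset}
|\hat o_k-o_k|\le4\eta_k\qquad\text{for all }k .
\end{equation}
This is trivial for $k=0$, so fix $k\ge1$. In Step 3, the candidate formed from the response of row $(k,\min S_k)$ is within $\eta_k$ of $o_k$, and so has objective value at most $2\eta_k$. The same is then true of $\hat o_k$. Thus for each $b\in S_k$ there is a row $(l_b,t_b)$ with $|\hat o_k+\hat sb-y_{l_b,t_b}|\le2\eta_k$, which gives
\begin{equation}\label{eq:match}
|\hat o_k-o_{l_b}-s(t_b-b)|\le3\eta_k+\tau|z_{l_b,t_b}| .
\end{equation}
If $(l_b,t_b)=(k,b)$ for some $b$, then \eqref{eq:offset} follows. Suppose this holds for no $b$. The right side of \eqref{eq:match} is less than $|s|/2$, so elements $b$ with the same group $l_b$ have the same integer shift $t_b-b$. By Lemma~\ref{lem:comb}(b), each group receives at most two of the five elements of $S_k$. Hence some $b_1,b_2,b_3\in S_k$ are sent to three distinct groups $l_1,l_2,l_3$, and we may order them so that $l_1\ge1$. Put $v_j=t_{b_j}-t_{b_1}$. Subtracting the instance of \eqref{eq:match} for $b_1$ from those for $b_2$ and $b_3$ yields \eqref{eq:triple}. This contradicts $\calE_3$ and proves \eqref{eq:offset}.

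By \eqref{eq:offset}, every fitted value in group $k$ is within $5\eta_k$ of its mean response. For rows $(k,t)$ and $(l,t+v)$ in different groups, with $k\ge1$, the event $\calE_2$ then forces both the fitted difference and the observed difference to have the sign of $D_{k,l}(v)$. Within one group, $\calE_1$ makes both the fitted values and the responses strictly monotone in $t$, in the direction of $\sgn s$. So the fitted values and the responses are in the same order, and $\hat\Pi=\Pi_*$.

Lemma~\ref{lem:events} now bounds the probability of error by $C(\varepsilon_1+\varepsilon_2+\varepsilon_2^2)$. Since there is nothing to prove when $\varepsilon_2>1$, part (a) follows.

\subsection{Proof of the lower bound}\label{sec:lower}

Let $\Pi_*$ and the direction of $\beta_*$ be uniform. It suffices to bound the Bayes error in \eqref{eq:normalized} from below, uniformly over fixed $X\in\calD_h$, and then to average over $X$.

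For $\xi\in\R^m$ with order statistics $\xi_{(1)}\le\dots\le\xi_{(m)}$, and for a matrix $U$ with rows $u_i$, let
\[
M_\delta(\xi)\triangleq\#\{i<m:\ \xi_{(i+1)}-\xi_{(i)}\le\delta\},\qquad W(U)\triangleq\sum_{i<j}\norm{u_i-u_j}.
\]
Deleting a coordinate removes one gap or merges two, so it cannot increase $M_\delta$. The next lemma says that many small gaps force an error.

\begin{lemma}\label{lem:pairs}
Let $U\in\R^{n\times d}$ and $h\in(0,1]$ be arbitrary, and let $\delta=\frac\tau3\sqrt{\log(e/h)}$. In the model \eqref{eq:normalized} with uniform $\Pi_*$, every estimator satisfies
\[
\Prob[\hat\Pi=\Pi_*]\le\E\exp\big(-\sqrt h\,M_{2\delta}(U\theta)/16\big).
\]
\end{lemma}

The key lemma says that small gaps cannot be avoided.

\begin{lemma}\label{lem:key}
Let $d\ge2$, $m\ge8$ and $d/m\le h\le1$. Let $U\in\R^{m\times d}$ satisfy $\opnorm U\le1$ and $\max_i\norm{u_i}^2\le h$. For $\delta>0$, put $x=\delta\,(W(U)+m^{3/2})$.
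\begin{enumerate}
\item[(a)] $\E\min\{1,hM_{2\delta}(U\theta)\}\ge c\min\{1,x\}$.
\item[(b)] Along any sequence with $m\to\infty$ and $x\to\infty$, we have $\sqrt h\,M_{2\delta}(U\theta)\to\infty$ in probability.
\end{enumerate}
\end{lemma}

Note that $1-e^{-\sqrt hM/16}\ge c\min\{1,hM\}$. So if Lemma~\ref{lem:key} applies to some set of rows of $U=X/\sqrt n$, with $h$ and $\delta$ related as in Lemma~\ref{lem:pairs}, then the Bayes error is at least $c\min\{1,x\}$, and it tends to one when $m,x\to\infty$. It remains to find such a set with $m\ge n/2$ and $x\ge c\max\{\varepsilon_1,\varepsilon_2\}$.

\emph{Case I: $\varepsilon_2\ge\varepsilon_1$.} Use all $n$ rows. Since $U^\top U=I_d$,
\[
\sum_{i<j}\norm{u_i-u_j}^2=nd-\norm{U^\top\ind}^2\ge n(d-1),
\]
where $\ind$ is the all-ones vector. Each distance is at most $2\sqrt h$, so $W(U)\ge nd/(4\sqrt h)$. Hence $x\ge\varepsilon_2/12$.

\emph{Case II: $\varepsilon_1>\varepsilon_2$.} In this case $d<\sqrt{n\log n}$. Put $h'=2d/n$, so that $\log(e/h')\ge\frac14\log n$. By Markov's inequality, the number $m$ of rows with $\norm{u_i}^2\le h'$ is at least $n/2$. In particular $h'\ge d/m$. Use these rows, with $h'$ in place of $h$ in both lemmas. Then
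\[
x\ge\frac\tau3\sqrt{\log(e/h')}\;m^{3/2}\ge c\,\varepsilon_1 .
\]
This proves part (b).

\section{Conclusions and open problems}

We have determined the $\SNR$ needed for exact recovery under the best orthogonal design, together with its dependence on the leverage. In bounded dimension, design removes all but a logarithmic factor of the gap between the thresholds $n^2$ and $n^4$ of \cite{LWX24}. When $d$ is proportional to $n$, no orthogonal design improves on $n^4$. We mention three questions that we have not resolved.

First, Theorem~\ref{thm:bounded} relaxes orthogonality only for rows of norm $O(\sqrt d)$. If one asks only that $X^\top X\succeq nI_d$ and $\norm X_F^2\le2nd$, the spare power can be spent on stretching the ruler. We conjecture that the threshold is then $n^2\log n+nd^3$.

Second, the ruler uses order $n$ different levels of one covariate. For designs with entries $\pm1$, Theorem~\ref{thm:bounded} gives a lower bound, but the cube contains no long progressions and we expect the true threshold to be larger.

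Third, we have not optimized any constants. In particular, the best design for $d$ between $n/1000$ and $n$ is unknown. As $d$ approaches $n$, the decoder's ignorance of $\beta_*$ should begin to matter as well.

\newpage
\appendix

\section{Additional proofs}\label{app}

Below, $g\sim\calN(0,I_d)$. We couple $g$ with $\theta$ by writing $g=\lambda\theta$, where $\lambda=\norm g/\sqrt d$ is independent of $\theta$ and $\E\lambda^2=1$. In particular, every unit vector $v$ satisfies
\begin{equation}\label{eq:moments}
\E\ip v\theta^2=1,\qquad\E|\ip v\theta|\ge\E|\ip vg|=\sqrt{2/\pi}.
\end{equation}

\subsection{Soft ranks and a change of variables}

Fix $m\ge2$ and $\delta>0$. Let $\calP\subset\R^m$ be the centered permutahedron, the convex hull of all rearrangements of $(i-\frac{m+1}2)_{i=1}^m$. It is symmetric about the origin. Its vertices have norm
\[
\ell\triangleq\sqrt{m(m^2-1)/12}\in[m^{3/2}/4,\ m^{3/2}/3].
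\]
For $\xi\in\R^m$, define the centered rank vector $\rho(\xi)\in\calP$ and the function $F$ by
\[
\rho_i(\xi)\triangleq\frac12\sum_j\sgn(\xi_i-\xi_j),\qquad F(\xi)\triangleq\ip\xi{\rho(\xi)}=\frac12\sum_{i<j}|\xi_i-\xi_j| .
\]
Since $F$ is the support function of $\calP$, it is $\ell$-Lipschitz. The \emph{soft rank} $\phi(\xi)$ is the Euclidean projection of $\xi$ onto $\delta\calP$. The map $\phi$ is odd and $1$-Lipschitz, and $\norm\phi\le\delta\ell$.

We use the standard description of the faces of $\calP$ \cite{Zie95}. They correspond to the ordered partitions $(I_1,\dots,I_r)$ of $[m]$ into blocks. The face of such a partition is the convex hull of the vertices that give the $|I_1|$ smallest values to $I_1$, the next $|I_2|$ values to $I_2$, and so on. Its affine hull is parallel to the space of vectors that sum to zero on each block. Its normal cone consists of the vectors that are constant on each block and nondecreasing from one block to the next.

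To each $\xi$ we attach the partition whose face contains $\phi(\xi)/\delta$ in its relative interior. Let $Q(\xi)$ be the orthogonal projection that subtracts from each coordinate the mean over its block. Call an index \emph{pooled} if its block has at least two elements, and let $K(\xi)$ be the number of pooled indices.

\begin{lemma}\label{lem:soft}
\begin{enumerate}
\item[(a)] $\R^m$ is a finite disjoint union of convex sets, on each of which $Q$ and $K$ are constant and $\phi$ is affine with linear part $Q$.
\item[(b)] $K(\xi)\le4M_{2\delta}(\xi)$. If $M_\delta(\xi)=0$, then $K(\xi)=0$.
\item[(c)] $\norm{\phi(\xi)-\delta\rho(\xi)}\le\delta K(\xi)^{3/2}$.
\item[(d)] If $m\ge4$ and $K(\xi)\le m/2$, then $\norm{\phi(\xi)}_1\ge\delta m^2/20$.
\item[(e)] $\ip\xi{\phi(\xi)}\ge\norm{\phi(\xi)}^2$ and $\ip\xi{\phi(\xi)}\ge\delta F(\xi)-\delta^2\ell^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
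The set of $\xi$ attached to a face $\calF$ is the sum of the relative interior of $\delta\calF$ and the normal cone of $\calF$. This set is convex, and on it $\phi$ is the orthogonal projection onto the affine hull of $\delta\calF$. This proves (a).

Let $J_a$ be the interval spanned by the values that the face gives to the block $I_a$. It has length $|I_a|-1$, and successive intervals are at distance one. For $i\in I_a$ we have $\phi_i\in\delta J_a$. Since $\xi-\phi$ lies in the normal cone, the coordinates of $\xi$ increase strictly from one block to the next, and those in $I_a$ span a range of at most $(|I_a|-1)\delta$.

So a block of size $b\ge2$ contains $b-1$ consecutive gaps of $\xi$ whose average is at most $\delta$. One of them is at most $\delta$, and at least $(b-1)/2\ge b/4$ of them are at most $2\delta$. This proves (b). The ordering of the blocks also shows that $\rho_i(\xi)\in J_a$ for $i\in I_a$. Hence $|\phi_i-\delta\rho_i|\le\delta(|I_a|-1)$, which gives (c).

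For (d), the $q\ge m/2\ge2$ unpooled coordinates of $\phi$ are $\delta$-separated. Their absolute values therefore sum to at least $\delta\lfloor q^2/4\rfloor\ge\delta q^2/5$.

For (e), recall that $\ip{\xi-\phi}{p-\phi}\le0$ for all $p\in\delta\calP$. Taking $p=0$ gives the first claim. Taking $p=\delta\rho(\xi)$ gives $\delta F(\xi)-\ip\xi\phi\le\ip\phi{p-\phi}\le\norm p^2/4\le\delta^2\ell^2/4$.
\end{proof}

\begin{lemma}\label{lem:change}
Let $U,B\in\R^{m\times d}$ with $\opnorm B\le1$. Suppose that $H\triangleq UB^\top$ is symmetric, with $0\preceq H\preceq I_m$ and $\max_iH_{ii}\le h$. Write $\phi=\phi(Ug)$, $K=K(Ug)$ and
\[
Y\triangleq\frac12\ip{Bg}\phi-\frac18\norm\phi^2 .
\]
Then for every $r\ge0$,
\[
\E\big[e^{Y-hK}\,\ind\{\norm g\ge r\}\big]\le\Prob[\norm g\ge r-\delta\ell].
\]
In particular, $\E e^{Y-hK}\le1$.
\end{lemma}

\begin{proof}
Define $\Psi:\R^d\to\R^d$ by
\[
\Psi(g)\triangleq g-\tfrac12B^\top\phi(Ug).
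\]
If $\Psi(g)=\Psi(g')$, then $Ug-Ug'=\frac12H(\phi(Ug)-\phi(Ug'))$, whose norm is at most $\frac12\norm{Ug-Ug'}$. So $Ug=Ug'$, and then $g=g'$. Thus $\Psi$ is injective.

By Lemma~\ref{lem:soft}(a), $\R^d$ is a finite disjoint union of convex sets on each of which $\Psi$ is affine. Its determinant there is
\[
\det\big(I_d-\tfrac12B^\top QU\big)=\det\big(I_m-\tfrac12QHQ\big)\ge e^{-\Tr(QH)}\ge e^{-hK}.
\]
The first inequality uses $1-t/2\ge e^{-t}$ on $[0,1]$. The second holds because $H\succeq0$ and $Q$ is dominated by the coordinate projection onto the pooled indices.

Let $f$ be the standard Gaussian density on $\R^d$. Then
\[
\frac{f(\Psi(g))}{f(g)}=\exp\Big(\frac12\ip g{B^\top\phi}-\frac18\norm{B^\top\phi}^2\Big)\ge e^Y .
\]
Let $\Omega=\{g:\norm g\ge r\}$. We change variables on each convex piece, and use injectivity to add the results:
\[
\int_\Omega e^{Y-hK}f\le\int_{\Psi(\Omega)}f .
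\]
Finally, $\norm{\Psi(g)-g}\le\delta\ell$, so $\Psi(\Omega)\subset\{g:\norm g\ge r-\delta\ell\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Write $\xi=Ug$ with $\opnorm U\le1$, and apply Lemma~\ref{lem:change} with $m=n$, $B=U$ and $h=1$. Let $\calA$ be the event that all gaps exceed $\delta$. On $\calA$, Lemma~\ref{lem:soft}(b,c) gives $K=0$ and $\phi=\delta\rho(\xi)$, so $\norm\phi=\delta\ell$. Lemma~\ref{lem:soft}(e) then gives $\delta F(\xi)\ge\delta^2\ell^2$. Hence on $\calA$,
\[
Y=\tfrac12\delta F(\xi)-\tfrac18\delta^2\ell^2\ge\tfrac14\delta F(\xi)+\tfrac18\delta^2\ell^2 .
\]
As $g\mapsto F(Ug)$ is $\ell$-Lipschitz, Gaussian concentration gives $\E e^{-tF(\xi)}\le\exp(-t\,\E F(\xi)+t^2\ell^2/2)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:change},
\[
\Prob[\calA]^2\le\E[e^Y\ind_\calA]\;\E[e^{-Y}\ind_\calA]\le\exp\Big(-\frac\delta4\E F(\xi)-\frac3{32}\delta^2\ell^2\Big).
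\]
Take square roots and use $\ell^2\ge n^3/16$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Part (a) follows from two complementary bounds. The first is effective when the rows are far apart on average, and the second when they are close.

\begin{lemma}\label{lem:wide}
There is an absolute constant $C_1\ge1$ with the following property. In the setting of Lemma~\ref{lem:change}, suppose $h\ge d/m$. Let $G\triangleq\ip{B\theta}{\rho(U\theta)}$ and $\mu\triangleq\E G$. If $\mu\ge C_1m^{3/2}$ and $\E G^2\le\gamma\mu^2$, then for all $\delta>0$,
\[
\E\min\{1,hM_{2\delta}(U\theta)\}\ge\frac c\gamma\min\{1,\delta\mu\}.
\]
\end{lemma}

\begin{proof}
The left side is nondecreasing in $\delta$, so we may assume $\delta\mu\le1$. Then $\delta m^{3/2}\le1$. Let
\[
\Omega=\{\lambda\ge1\},\qquad p_0=\Prob[\Omega],\qquad J=e^{-hK(Ug)},\qquad p=\E[(1-J)\ind_\Omega].
\]
Here $p_0=\Prob[\chi^2_d\ge d]$ is bounded below by a positive absolute constant. On $\Omega$ we have $K(Ug)\le4M_{2\delta}(Ug)\le4M_{2\delta}(U\theta)$. Hence $p\le4\,\E\min\{1,hM_{2\delta}(U\theta)\}$, and it suffices to bound $p$ from below.

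Apply Lemma~\ref{lem:change} with $r=\sqrt d$. The density of $\norm g$ is at most one and $e^Y\ge1+Y$, so $\E[J(1+Y)\ind_\Omega]\le p_0+\delta\ell$. Equivalently,
\begin{equation}\label{eq:p}
p\ge\E[JY\ind_\Omega]-\delta\ell .
\end{equation}
By Lemma~\ref{lem:soft}(c) and the inequality $K^{3/2}e^{-hK}\le h^{-3/2}$,
\[
JY\ge\frac\delta2J\lambda G-\frac\delta2\norm g\,h^{-3/2}-\frac{\delta^2\ell^2}8 .
\]
We have $h^{-3/2}\,\E\norm g\le(m/d)^{3/2}\sqrt d\le m^{3/2}$. Since $\lambda$ and $G$ are independent,
\[
\E[\lambda G\ind_\Omega]\ge p_0\mu,\qquad\E\big[(1-J)\lambda|G|\ind_\Omega\big]\le\sqrt{p\,\E\lambda^2\,\E G^2}\le\mu\sqrt{\gamma p}.
\]
Substituting in \eqref{eq:p}, and using $\ell\le m^{3/2}/3$ and $\delta m^{3/2}\le1$, we obtain
\[
p\ge\frac{\delta\mu}2\big(p_0-\sqrt{\gamma p}\big)-\delta m^{3/2}.
\]
So either $p\ge p_0^2/(4\gamma)$ or $p\ge\delta\mu\,(p_0/4-1/C_1)$. As $\gamma\ge1$, the claim follows for a large enough $C_1$.
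\end{proof}

\begin{lemma}\label{lem:narrow}
For every $U\in\R^{m\times d}$ with $d\ge2$ and $m\ge8$, and all $\delta>0$,
\[
\E M_{2\delta}(U\theta)\ge c\,m\min\{1,\delta m^3/W(U)\}.
\]
\end{lemma}

\begin{proof}
We may assume $W=W(U)>0$, since otherwise all gaps vanish. Some row has total distance at most $2W/m$ to the other rows. By Markov's inequality, at least $m/2$ rows lie within distance $4W/m^2$ of it. Let $U'$ consist of these $m'\ge m/2$ rows, whose diameter is at most $D\triangleq8W/m^2$. We use the soft rank on $\R^{m'}$ and write $K=K(U'\theta)$. Since $K\le4M_{2\delta}(U\theta)$, it suffices to bound $\E K$ from below.

If $\Prob[K>m'/2]\ge1/2$, then $\E K\ge m/8$ and we are done. Otherwise, Lemma~\ref{lem:soft}(d) gives
\begin{equation}\label{eq:l1}
\E\norm{\phi(U'\theta)}_1\ge c\,\delta m^2 .
\end{equation}
Given $\theta$, let $\theta'$ be uniform on the sphere of radius $\sqrt d$ in $\theta^\perp$, and put $\theta(t)=\theta\cos t+\theta'\sin t$. For each $t$, the pair $(\theta(t),\dot\theta(t))$ has the law of $(\theta,\theta')$. The curve $t\mapsto\phi(U'\theta(t))$ is Lipschitz, and by Lemma~\ref{lem:soft}(a) its derivative is $Q(U'\theta(t))U'\dot\theta(t)$ for almost every $t$. Because $\phi$ is odd and $\theta(\pi)=-\theta$, integration over $[0,\pi]$ gives
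\[
2\,\E\norm{\phi(U'\theta)}_1\le\pi\,\E\norm{Q(U'\theta)U'\theta'}_1 .
\]
Each row of $QU'$ is a row of $U'$ minus the mean of the rows in its block. It vanishes if the index is not pooled, and has norm at most $D$ otherwise. For any vector $v$ determined by $\theta$,
\[
\E\big[|\ip v{\theta'}|\,\big|\,\theta\big]\le\sqrt{d/(d-1)}\,\norm v\le\sqrt2\,\norm v .
\]
Thus $2\,\E\norm{\phi(U'\theta)}_1\le\sqrt2\,\pi D\,\E K$. With \eqref{eq:l1}, this yields $\E K\ge c\,\delta m^4/W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take $B=U$, which satisfies the hypotheses of Lemma~\ref{lem:change}, and write $W=W(U)$.

(a) Here $G=F(U\theta)$. By \eqref{eq:moments} and Minkowski's inequality, $\mu\ge W/\sqrt{2\pi}$ and $\E G^2\le W^2/4$. So we may take $\gamma=\pi/2$. If $W\ge\sqrt{2\pi}\,C_1m^{3/2}$, the claim follows from Lemma~\ref{lem:wide}. Otherwise $x\le C\delta m^{3/2}\le C\delta m^3/W$, and the claim follows from Lemma~\ref{lem:narrow}, because $\min\{1,hM\}\ge M/m$ for $0\le M\le m$.

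(b) We first prove the statement with $\xi=Ug$ in place of $U\theta$. Fix $a>0$ and let $\calA=\{\sqrt h\,K(\xi)\le a\}$. By Lemma~\ref{lem:soft}(b), it suffices to show that $\Prob[\calA]\to0$. On $\calA$ we have $hK\le a$, and $K\le a\sqrt m\le m/2$ for large $m$. Lemma~\ref{lem:soft}(d,e) then gives
\[
\ip\xi\phi\ge\norm\phi^2\ge\frac{\norm\phi_1^2}m\ge\frac{\delta^2m^3}{400},\qquad\delta F(\xi)\le\ip\xi\phi+\frac{\delta^2\ell^2}4\le13\ip\xi\phi .
\]
Since $Y\ge\frac38\ip\xi\phi$, it follows that on $\calA$,
\[
Y\ge c\,R,\qquad\text{where }R\triangleq\delta F(\xi)+\delta^2m^3 .
\]
Now $\E R=\delta W/\sqrt{2\pi}+\delta^2m^3\to\infty$, and the Gaussian Poincar\'e inequality gives $\Var R\le\delta^2\ell^2\le\E R$. By Chebyshev's inequality and $\E e^{Y-hK}\le1$,
\[
\Prob[\calA]\le\Prob[R<\E R/2]+\Prob[Y-hK\ge c\,\E R/2-a]\le\frac4{\E R}+e^{a-c\,\E R/2}\to0 .
\]
To pass to $\theta$, apply this conclusion with $\delta'=\delta/\sqrt x$, for which $x$ is replaced by $\sqrt x\to\infty$. The event $\{\lambda\ge1/\sqrt x\}$ has probability tending to one, uniformly in $d$. On this event, $M_{2\delta}(U\theta)=M_{2\delta\lambda}(Ug)\ge M_{2\delta'}(Ug)$.
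\end{proof}

\subsection{Proof of Lemma~\ref{lem:pairs}}

Reveal $\theta$ to the estimator, and let $\xi=U\theta$. As a function of $\theta$, choose $r\ge M_{2\delta}(\xi)/2$ disjoint pairs $\{i,j\}$ with $|\xi_i-\xi_j|\le2\delta$. Reveal also $\Pi_*$ up to the $r$ transpositions of these pairs. What remains are $r$ independent binary tests with equal priors. Each is between $\calN((\xi_i,\xi_j),\tau^2I_2)$ and $\calN((\xi_j,\xi_i),\tau^2I_2)$, whose Kullback--Leibler divergence is
\[
\frac{(\xi_i-\xi_j)^2}{\tau^2}\le\frac{4\delta^2}{\tau^2}\le\frac12\log\frac eh .
\]
By the Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsy09}, a test between two equally likely hypotheses with divergence $D$ errs with probability at least $e^{-D}/4$. Here this is at least $\frac14\sqrt{h/e}\ge\sqrt h/8$. The posterior factorizes over the pairs, so given $\theta$, all $r$ decisions are correct with probability at most $(1-\sqrt h/8)^r\le\exp(-\sqrt h\,M_{2\delta}(\xi)/16)$. \qed

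\subsection{Proof of Theorem~\ref{thm:bounded}}

As in Section~\ref{sec:lower}, it suffices to bound the Bayes error for a fixed $X\in\calB_\kappa$. Let
\[
U=X/\sqrt n,\qquad h=\kappa d/n\le1,\qquad B=U(U^\top U)^{-1},
\]
and denote the rows of $B$ by $b_i$. Since $U^\top U\succeq I_d$, we have $\opnorm B\le1$. The matrix $H=UB^\top$ is an orthogonal projection of rank $d$, and $H_{ii}\le\norm{u_i}^2\le h$. So we are in the setting of Lemmas~\ref{lem:change} and~\ref{lem:wide}, with $m=n$ and
\[
G=\frac12\sum_{i<j}\ip{b_i-b_j}\theta\,\sgn\ip{u_i-u_j}\theta .
\]
For a unit vector $v$, symmetry gives $\E[\theta\sgn\ip v\theta]=v\,\E|\ip v\theta|$. The numbers $\ip{b_i-b_j}{u_i-u_j}=H_{ii}+H_{jj}-2H_{ij}$ are nonnegative, and their sum over $i<j$ is $nd-\ind^\top H\ind\ge n(d-1)$. By \eqref{eq:moments},
\[
\mu\ge\frac1{\sqrt{2\pi}}\sum_{i<j:\ u_i\ne u_j}\frac{\ip{b_i-b_j}{u_i-u_j}}{\norm{u_i-u_j}}\ge\frac{n(d-1)}{2\sqrt{2\pi h}}\ge c\,n^{3/2}\sqrt{d/\kappa}.
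\]
Also $|G|\le\norm{B\theta}\,\ell\le\sqrt d\,n^{3/2}$, so we may take $\gamma=C\kappa$.

If $\mu\ge C_1n^{3/2}$, apply Lemma~\ref{lem:wide}. Otherwise $d\le C\kappa$, so that $W(U)\le n^2\sqrt h\le C\kappa n^{3/2}$, and we apply Lemma~\ref{lem:narrow}. In both cases, for all $\delta>0$,
\[
\E\min\{1,hM_{2\delta}(U\theta)\}\ge c_\kappa\min\{1,\delta n^{3/2}\sqrt d\}.
\]
The theorem now follows from Lemma~\ref{lem:pairs}, because $\tau n^{3/2}\sqrt d=nd/\sqrt{\SNR}$ and $\log(e/h)\ge\log(en/d)/(1+\log\kappa)$. \qed

\subsection{Proof of Lemma~\ref{lem:comb}}

(a) Each $A_l$ is a disjoint union of at most six intervals of integers, and two such intervals satisfy $|I-I'|\le|I|+|I'|$. Hence $|A_l-A_k|\le6(|A_l|+N)$. The sum over $l$ is at most $6(n+dN)\le7n$.

(b) The elements of $S_k+v$ are more than $n$ apart. So at most one of them lies in $A_0$, and at most one lies in $\{-L,\dots,L\}$. It remains to show that at most one lies in $S_l$ when $l\ge1$. If two did, we would have $(n+k)j=(n+l)j'$ for some positive differences $j,j'\le11$ of $\Gamma$. Since $d\le n/1000$, the ratio $(n+k)/(n+l)$ lies strictly between $10/11$ and $11/10$. This forces $j=j'$ and $k=l$. A positive difference determines its pair in $\Gamma$, so $v=0$, which was excluded. \qed

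\subsection{Proof of Lemma~\ref{lem:ruler}}

The candidate $a=y_{0,n_0}/n_0$ satisfies $n_0|a-s|\le\tau\norm z_\infty$. So $|at-y_{0,t}|\le2\tau\norm z_\infty\le|a|/100$ for all $t\in A_0$, and this candidate is admissible.

Let $\alpha=\tilde s/s$. For each $t\in A_0$, choose a response within $|\tilde s|/100$ of $\tilde st$. These responses are distinct, and at most $n-n_0\le n_0/99$ of them come from outside group $0$. Hence there are a set $I\subset A_0$ with $|I|\ge0.98n_0$ and an injection $f:I\to A_0$ such that
\begin{equation}\label{eq:alpha}
|\alpha t-f(t)|\le|\alpha|/100+10^{-6}\qquad\text{for all }t\in I .
\end{equation}
Recall that $n_0\ge1980$. Using \eqref{eq:alpha} for some $t$ with $f(t)\ge0.98n_0$ shows that $\alpha\ge0.97$. Using it for some $t\ge0.98n_0$ shows that $\alpha\le1.03$. Thus $(\alpha-1)t$ is within $0.011$ of an integer for every $t\in I$.

Every integer $1\le v\le n_0/2$ is a difference of two elements of $I$. Indeed, $A_0$ contains at least $n_0/2$ pairs $(t,t+v)$, and at most $0.04n_0$ of them meet $A_0\setminus I$. So $(\alpha-1)v$ is within $0.022$ of an integer for all such $v$. As $v$ increases from $0$, this quantity moves in steps of size at most $0.03$, so the nearest integer remains $0$. It follows that $|\alpha-1|n_0\le0.05$. For every $t\in A_0$ we therefore have
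\[
\Big|\frac{y_{0,t}}{\tilde s}-t\Big|\le\frac{|\alpha-1|n_0+10^{-6}}\alpha<\frac12 ,
\]
and the ratio formed from $y_{0,t}$ in Step 2 equals $s+\tau z_{0,t}/t$.

At least $n_0-n/10-n/10>n/2$ elements $t\in A_0$ satisfy both $t\ge n/10$ and $|z_{0,t}|\le10\norm z_1/n$. Their ratios all lie within $100\tau\norm z_1/n^2=\Delta/(7n)$ of $s$, and hence so does the median. \qed

\subsection{Proof of Lemma~\ref{lem:events}}

Let $P$ be an orthogonal projection of rank $r\in\{1,2\}$ on $\R^d$. Since $\Prob[\lambda\le2]\ge3/4$ and $\lambda$ is independent of $\theta$, for all $x\ge0$,
\begin{equation}\label{eq:smallball}
\Prob[\norm{P\theta}\le x]\le\tfrac43\Prob[\norm{Pg}\le2x]\le Cx^r .
\end{equation}
We apply this conditionally on $z$. The variables $\eta_k$ and $Z_{k,l,v}$ depend only on $z$, and the maxima that define them involve at most $2N$ of its coordinates. Together with $\E\Delta^2\le C\tau^2$, this gives
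\begin{equation}\label{eq:local}
\E\eta_k^2+\E Z_{k',l,v}^2\le C\tau^2\log N\qquad\text{for all }k\ge0\text{ and }(k',l,v)\in\calT .
\end{equation}
Note also that $\tau nd\sqrt{N\log N}\le C\varepsilon_2$, because $N\le10/h$.

For $\calE_1$, we have $s=\theta_0/\Lambda$, so \eqref{eq:smallball} gives
\[
\Prob[\calE_1^c]\le C\tau\Lambda\,\E\norm z_\infty\le C\tau n^{3/2}\sqrt{\log n}=C\varepsilon_1 .
\]

For $\calE_2$, the linear form $\theta\mapsto D_{k,l}(v)$ has coefficient $-1/\sqrt N$ on $\theta_k$. Hence $\Prob[|D_{k,l}(v)|\le x]\le C\sqrt N\,x$. By Lemma~\ref{lem:comb}(a), $|\calT|\le7nd$. A union bound and \eqref{eq:local} give
\[
\Prob[\calE_2^c]\le C\,nd\,\sqrt N\,\tau\sqrt{\log N}\le C\varepsilon_2 .
\]

For $\calE_3$, consider the two linear forms in $\theta$ on the left of \eqref{eq:triple}. The groups $l_1,l_2,l_3$ are distinct and $l_1\ge1$. So, up to the order of the two forms, the Gram matrix of their coefficients on $\theta_1,\dots,\theta_{d-1}$ is
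\[
\frac1N\begin{pmatrix}2&1\\1&2\end{pmatrix}\qquad\text{or}\qquad\frac1N\begin{pmatrix}1&1\\1&2\end{pmatrix}.
\]
Both are $\succeq I_2/(4N)$, and the coefficients on $\theta_0$ only add a positive semidefinite term. By \eqref{eq:smallball} with $r=2$, the probability that both forms are at most $x$ in absolute value is at most $CNx^2$. By \eqref{eq:local}, each instance of \eqref{eq:triple} then has probability at most $CN\tau^2\log N$. There are at most $125d$ choices of $(k,b_1,b_2,b_3)$ and at most $d$ choices of $l_1$. Given $l_1$, Lemma~\ref{lem:comb}(a) leaves at most $(7n)^2$ choices of $(l_2,v_2,l_3,v_3)$. Therefore
\[
\Prob[\calE_3^c]\le C\,n^2d^2\,N\tau^2\log N\le C\varepsilon_2^2 .
\]
This completes the proof. \qed

\end{document}
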